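\documentclass[12pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem*{theorem}{Theorem}

\begin{document}

\title{A more accurate fast inverse square root\\ with four or five multiplications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fast inverse square root algorithm with two Newton-Raphson corrections takes eleven operations, seven of them multiplications. Walczyk, Moroz and Cie\'sli\'nski reduced its relative error to $5.8\cdot10^{-7}$ by changing the constants, and the best possible constants are now known to give $3.17\cdot10^{-7}$. We go below this limit with fewer multiplications and without tables, branches or divisions. In exact arithmetic, eleven operations with five multiplications give an error below $1.49\cdot10^{-7}$, and twelve operations with four multiplications give an error below $2.83\cdot10^{-7}$. Both codes add two magic-constant approximations and apply a single quadratic correction. In single precision with rounding to nearest we prove the bound $3.16\cdot10^{-7}$ for the first code on all positive normal numbers, and the bound $4.67\cdot10^{-7}$ for the second on $[2^{-124},2^{127}]$.
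\end{abstract}

\noindent{\bf Keywords}: floating-point arithmetic; inverse square root; magic constant; Heron's rule; round-off errors

\section{Introduction}

Inverse square roots are needed whenever a vector is normalized, and so they occur throughout graphics, signal processing and numerical linear algebra. On small processors and in programmable hardware both multipliers and memory are scarce. This explains the lasting interest in the following code for IEEE 754 single precision, which obtains its starting value from a ``magic constant'' $R$ and needs no table. We write asint and asfloat for reading the same 32 bits as an integer or as a floating-point number. As usual, these are not counted as operations.
\begin{tabbing}
0000\=122\=56\=\kill
\>\textit{1.}\>\textbf{float} InvSqrt(\textbf{float} x)\{\\
\>\textit{2.}\>\>\textbf{float} h = 0.5f*x;\\
\>\textit{3.}\>\>\textbf{float} y = asfloat(R - (asint(x)$>>$1));\\
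\>\textit{4.}\>\>y = y*(1.5f - h*y*y);\\
\>\textit{5.}\>\>\textbf{return} y*(1.5f - h*y*y);\\
\>\textit{6.}\>\}
\end{tabbing}
Line \textit{3} gives the zeroth approximation, and the next two lines are Newton-Raphson corrections.

The best $R$ for this code was found by Lomont \cite{Lomont} and derived analytically in \cite{MWHHC}. Walczyk, Moroz and Cie\'sli\'nski \cite{WMC18} also changed the coefficients of the corrections. Their codes \textit{InvSqrt1} and \textit{InvSqrt2} are almost eight times more accurate than \textit{InvSqrt}. The joint optimization of all constants, begun numerically for one correction in \cite{Pizer,Kadlec}, was carried out analytically in \cite{WMC21} and by Day \cite{Day}. The optimal error is $6.50\cdot10^{-4}$ after one correction and $3.17\cdot10^{-7}$ after two. Day also studied corrections of higher degree and showed that a monic polynomial saves a multiplication. His monic quadratic reaches $2.0\cdot10^{-5}$ with four multiplications. Moroz, Samotyy and Horyachyy \cite{MSH} select one of two magic constants by a branch. They obtain $7.5\cdot10^{-5}$ with four multiplications, and nearly full single precision with a longer code that uses fused multiply-add instructions.

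In this paper we lower the error of the two-correction algorithm and its number of multiplications at the same time. We take the sum of two magic-constant approximations whose errors partly cancel. The sum is accurate enough for one quadratic correction to replace both Newton-Raphson corrections. This leads to two codes, \textit{InvSqrtM4} and \textit{InvSqrtM5}, named after their numbers of multiplications. ``Exact arithmetic'' below is the model used for the analytical results of \cite{WMC18,Day}. It is recalled in section~\ref{theor}.

\begin{theorem}
\textup{(a)} InvSqrtM4 takes twelve operations, four of which are multiplications. In exact arithmetic its relative error is less than $2.83\cdot10^{-7}$ for all $x>0$. If every floating-point operation is rounded to the nearest single-precision number, the error is less than $4.67\cdot10^{-7}$ for $2^{-124}\leqslant x\leqslant2^{127}$.

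\textup{(b)} InvSqrtM5 takes eleven operations, five of which are multiplications. In exact arithmetic its relative error is less than $1.49\cdot10^{-7}$ for all $x>0$. With rounding as in \textup{(a)}, the error is less than $3.16\cdot10^{-7}$ for all positive normal $x$.
\end{theorem}

\begin{table}[ht]
\centering\small
\begin{tabular}{lccccr}
\hline
code & mult. & add. & integer & total & error\\
\hline
\textit{InvSqrt2}, one correction \cite{WMC18} &4&1&2&7&$8.79\cdot10^{-4}$\\
one optimal correction \cite{WMC21,Day} &4&1&2&7&$6.50\cdot10^{-4}$\\
monic quadratic \cite{Day} &4&2&2&8&$2.0\cdot10^{-5}$\\
\textit{InvSqrt} \cite{Lomont,MWHHC} &7&2&2&11&$4.60\cdot10^{-6}$\\
\textit{InvSqrt1} \cite{WMC18} &8&2&2&12&$5.76\cdot10^{-7}$\\
\textit{InvSqrt2} \cite{WMC18} &7&2&2&11&$5.80\cdot10^{-7}$\\
two optimal corrections \cite{WMC21,Day} &7&2&2&11&$3.17\cdot10^{-7}$\\
\hline
\textit{InvSqrtM4} &4&3&5&12&$<2.83\cdot10^{-7}$\\
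\textit{InvSqrtM5} &5&2&4&11&$<1.49\cdot10^{-7}$\\
\hline
\end{tabular}
\caption{Numbers of floating-point multiplications, floating-point additions and integer operations (shifts and subtractions), with the maximal relative error in exact arithmetic.}
\label{tab}
\end{table}

Table~\ref{tab} compares these results with earlier ones. Several of our tools are borrowed. The piecewise linear logarithm goes back to Mitchell \cite{Mitchell}, and approximating a reciprocal by an integer subtraction is described by Blinn \cite{Blinn}. Scaling the zeroth approximation so that no leading coefficient has to be multiplied in is Day's idea \cite{Day}. Forming a correction factor directly from the bits of the residual is familiar from hardware dividers \cite{EL}. The new elements are the two zeroth approximations of sections~\ref{m4} and~\ref{m5} and the resulting bounds.

\section{Algorithm \textit{InvSqrt}. The zeroth approximation}
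\label{theor}

We recall the analytical description of \cite{MWHHC}, using the function $L$ of \cite{Day}. For $x=(1+m_x)2^{e_x}$, with $m_x\in[0,1)$ and $e_x$ an integer, let $L(x)=e_x+m_x$. The inverse function $E$ is given by
\begin{equation}\label{E}
E(Y)=2^n(1+Y-n)\qquad\text{for } Y\in[n,n+1],\ n\in\mathbb Z .
\end{equation}
Both functions are continuous and increasing, and $L(2x)=L(x)+1$. Since $dL/d\ln x=1+m_x\in[1,2)$, we have
\begin{equation}\label{lip}
|\ln x-\ln x'|\leqslant|L(x)-L(x')|\leqslant2|\ln x-\ln x'| .
\end{equation}
The bits of a positive normal number $x$ encode the integer $I_x=N(127+L(x))$, where $N=2^{23}$. Hence
\begin{equation}\label{dict}
\begin{array}{lll}
I_y=R-\tfrac12 I_x &\text{means}\quad y=E(c-\tfrac12L(x)), & R=N(190.5+c),\\[1ex]
I_y=R-I_x &\text{means}\quad y=E(c-L(x)), & R=N(254+c),\\[1ex]
I_y=I_x-R &\text{means}\quad y=E(L(x)-c), & R=Nc .
\end{array}
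\end{equation}
In \emph{exact arithmetic} the integer instructions are replaced by these formulas, constants are real numbers, and nothing is rounded. We work in this model until section~\ref{round}. Every approximation considered below satisfies $y(4x)=y(x)/2$, so it is enough to study it on one interval $[x_0,4x_0]$.

For $t\in[0,1)$ put $h_t(x)=E\bigl(\frac12t-\frac12L(x)\bigr)$. By \eqref{E},
\begin{equation}\label{ht}
h_t(x)=\begin{cases}
(3+t-x)/2 & \text{for } x\in[1,1+t],\\
(5+t-x)/4 & \text{for } x\in[1+t,2],\\
(8+2t-x)/8 & \text{for } x\in[2,4].
\end{cases}
\end{equation}
For any $R$, the zeroth approximation of \textit{InvSqrt} has the form $y_0(x)=h_t(2^jx)$ with an integer $j$. The function $xh_t(x)^2$ equals $1+t$ at $x=1+t$, and $(4+t)^3/54$ at $x=(8+2t)/3$. The inequality of arithmetic and geometric means for $1+t$, $\frac32$, $\frac32$ gives
\[
\frac{(4+t)^3}{54(1+t)}\geqslant\frac98 .
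\]
Thus $z=xy_0^2$ always covers an interval whose ends are in the ratio $9/8$, compare \cite{Day}.

This limits every correction $y_0P(z)$ with a polynomial $P$ of degree $n$. After rescaling, its relative error is at least the error of the best uniform approximation of $f(z)=z^{-1/2}$ on $[1,9/8]$ by polynomials of degree $n$. By Bernstein's estimate \cite{Meinardus}, on an interval of length $\ell$ that error is at least $2(\ell/4)^{n+1}\min|f^{(n+1)}|/(n+1)!$. This exceeds $1.2\cdot10^{-5}$ for $n=2$ and $3.0\cdot10^{-7}$ for $n=3$. To obtain the Theorem with a quadratic correction we therefore have to change $y_0$.

\section{A quadratic correction formula}
\label{corr}

We first find out what is required of $y_0$. Fix an integer $k$ and a small number $s>0$, and let
\begin{equation}\label{par}
\begin{array}{ll}
K=\bigl(1-\tfrac{15}{8}s^2\bigr)^{-1},\qquad & \lambda=(6\cdot4^kK)^{1/5},\\[1ex]
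a=\tfrac53\lambda^2, & b=4^{-k-2}\bigl(\tfrac{20}{9}-5s^2\bigr)\lambda^4 .
\end{array}
\end{equation}
The correction is
\begin{equation}\label{y1}
z=xy_0^2,\qquad w=\frac{a-z}{2^{k+2}},\qquad y_1=y_0\,(w^2+b).
\end{equation}
It is designed for a zeroth approximation close to $\lambda/\sqrt x$. Write $\sqrt x\,y_0=\lambda(1+\eta)$. Since $4^{-k-2}\lambda^5=3K/8$, we get
\[
\sqrt x\,y_1=\frac K8\left(3(1+\eta)^5-10(1+\eta)^3+15(1-s^2)(1+\eta)\right).
\]
The right-hand side equals $1$ at $\eta=0$, so the relative error $\sqrt x\,y_1-1$ is
\begin{equation}\label{Delta}
\Delta(\eta)=\frac K8\left(20\eta^3-15s^2\eta+15\eta^4+3\eta^5\right).
\end{equation}
The first two terms in the bracket add up to $5s^3T_3(\eta/s)$, where $T_3$ is the Chebyshev polynomial. For $|\eta|\leqslant s$ we have $|T_3(\eta/s)|\leqslant1$, and the sum of the last two terms is nonnegative. Therefore
\begin{equation}\label{bound}
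-\frac58Ks^3\leqslant\Delta(\eta)\leqslant\frac18Ks^3(5+15s+3s^2)\qquad\text{for }|\eta|\leqslant s .
\end{equation}

We shall use two sets of parameters. The last three rows below hold for $|\eta|\leqslant s$.
\begin{equation}\label{sets}
\begin{array}{c|cc}
 & k=1,\ s=0.00762 & k=2,\ s=0.00615\\ \hline
\lambda & 1.8882161\ldots & 2.4914972\ldots\\
a & 5.942266977\ldots & 10.345930647\ldots\\
b & 0.441324046\ldots & 0.334466162\ldots\\
z & [3.511,\ 3.620] & [6.131,\ 6.285]\\
w & [0.290,\ 0.304] & [0.253,\ 0.264]\\
10^7\Delta & [-2.766,\ 2.829] & [-1.454,\ 1.481]
\end{array}
\end{equation}
In both cases $z\in[2^k,2^{k+1})$ and $w\in[\frac14,\frac12)$. Hence $L(z)=k-1+2^{-k}z$ and $L(w)=-3+2^{-k}(a-z)$, and the sum $L(z)+L(w)$ is constant. By \eqref{dict},
\begin{equation}\label{Iw}
I_w=N(250+k+2^{-k}a)-I_z .
\end{equation}
So a single integer subtraction gives $w$ exactly, including the factor $2^{-k-2}$. The whole correction \eqref{y1} costs four multiplications, one floating-point addition and one integer subtraction. It remains to find cheap zeroth approximations with $|\eta|\leqslant s$.

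\section{A limitation of sums of zeroth approximations}

A natural attempt is to add several functions $E(c-\frac12L(x))$ with different $c$ and positive weights. We show that this is not enough, however many terms are used.

Each term is convex and decreasing, and at $x=2$ the modulus of its slope drops by a factor of at least two, because $L'$ is halved there. The sum $y$ has the same properties. Let $\nu_-$ and $\nu_+$ be the left and right limits of $-xy'/y$ at $x=2$, so that $\nu_-\geqslant2\nu_+$. For $\nu=\nu_\pm$ convexity gives $y(2r)\geqslant y(2)(1+\nu-\nu r)$ for all $r>0$. Taking $r=(1+\nu)/(3\nu)$ we obtain
\[
\frac{\max\sqrt x\,y}{\min\sqrt x\,y}\geqslant G(\nu_\pm),\qquad G(\nu)=\frac{2}{\sqrt\nu}\left(\frac{1+\nu}{3}\right)^{3/2}.
\]
The function $G$ decreases for $\nu<\frac12$ and increases for $\nu>\frac12$. Either $\nu_+\leqslant0.35$ or $\nu_-\geqslant0.7$, and both $G(0.35)$ and $G(0.7)$ exceed $1.019$. The parameters \eqref{sets}, on the other hand, require a ratio of at most $(1+s)/(1-s)<1.016$.

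The obstacle is the corner of $L$ at the powers of two, which all terms share. The next two sections weaken this corner in two different ways.

\section{Algorithm \textit{InvSqrtM4}}
\label{m4}

The first way needs no multiplication. Before the shift we replace $x$ by
\[
v=x+E\bigl(L(x)-\tfrac32\bigr).
\]
By \eqref{E}, $v=(10x+1)/8$ on $[1,\frac32]$ and $v=(6x-1)/4$ on $[\frac32,2]$. The offset $\frac32$ is chosen so that the slope of $v$ increases exactly where $v$ passes through $2$, which cancels a part of the corner of $L$. The function $\omega(x)=\frac12L(v)-\frac3{16}$ satisfies
\begin{equation}\label{omega}
\omega(x)=\begin{cases}5(x-1)/8&\text{for }x\in[1,\frac32],\\ (3x-2)/8&\text{for }x\in[\frac32,2],\end{cases}
\qquad\omega(2x)=\omega(x)+\tfrac12 .
\end{equation}
Its slope drops by the factors $\frac53$ and $\frac65$ in place of a single factor $2$. We define
\begin{equation}\label{seed4}
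y_0=E(0.09-\omega)+E(-0.405-\omega).
\end{equation}
For $x\in[1,4]$ we have $\omega\in[0,1]$, and \eqref{E} gives
\[
y_0=\begin{cases}
1.8875-\frac32\omega&\text{for }\omega\in[0,\,0.09],\\
1.8425-\omega&\text{for }\omega\in[0.09,\,0.595],\\
1.69375-\frac34\omega&\text{for }\omega\in[0.595,\,1].
\end{cases}
\]
Substituting \eqref{omega}, we find that $y_0=p-qx$ on each of the six intervals listed below. The function $g(x)=\sqrt x\,(p-qx)$ is concave. Its minimum on an interval is therefore taken at an end, and its maximum is at most $M=\frac23p\sqrt{p/(3q)}$. The last two columns are rounded to five decimals.
\[
\begin{array}{l|llcc}
\text{interval} & p & q & g\text{ at left end} & M\\ \hline
{[1,\ 1.144]} & 2.825 & 15/16 & 1.88750 & 1.88751\\
{[1.144,\ 1.5]} & 2.4675 & 5/8 & 1.87444 & 1.88710\\
{[1.5,\ 2]} & 2.0925 & 3/8 & 1.87386 & 1.90253\\
{[2,\ 2.304]} & 1.9675 & 5/16 & 1.89858 & 1.90018\\
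{[2.304,\ 3]} & 1.7875 & 15/64 & 1.89357 & 1.90003\\
{[3,\ 4]} & 1.50625 & 9/64 & 1.87819 & 1.89742
\end{array}
\]
Since $g$ is continuous and $g(4)=g(1)$, we have $1.87385<\sqrt x\,y_0<1.90254$ for all $x>0$. With the parameters for $k=1$ in \eqref{sets} this means
\begin{equation}\label{eta4}
|\eta|<0.00761<s .
\end{equation}
Hence $|\Delta|<2.83\cdot10^{-7}$, which is the exact-arithmetic claim of part (a).

By \eqref{dict}, the magic constants in \eqref{seed4} are $190.7775\,N$ and $190.2825\,N$. We round them and the constant in \eqref{Iw} to the nearest integers, and $b$ to the nearest \textbf{float}. This gives the following code.
\begin{tabbing}
0000\=122\=56\=\kill
\>\textit{1.}\>\textbf{float} InvSqrtM4(\textbf{float} x)\{\\
\>\textit{2.}\>\>\textbf{float} v = x + asfloat(asint(x) - 0x00C00000);\\
\>\textit{3.}\>\>\textbf{int} i = asint(v)$>>$1;\\
\>\textit{4.}\>\>\textbf{float} y = asfloat(0x5F63851F - i) + asfloat(0x5F2428F6 - i);\\
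\>\textit{5.}\>\>\textbf{float} w = asfloat(0x7EFC4E1A - asint((x*y)*y));\\
\>\textit{6.}\>\>\textbf{return} y*(w*w + 0.44132406f);\\
\>\textit{7.}\>\}
\end{tabbing}
It has as many operations as \textit{InvSqrt1} and half as many multiplications.

If seven multiplications are allowed, as in \textit{InvSqrt2}, we can append the modified correction $y_2=\frac12y_1(3+d-xy_1^2)$ of \cite{WMC18}, with the halving done by an integer subtraction. Its relative error is $\frac12d(1+\Delta)-\frac12\Delta^2(3+\Delta)$. For $\delta=2.83\cdot10^{-7}$ and $d=\frac12\delta^2(3+\delta)$ the modulus of this error is at most $\frac12d(1+\delta)<6.1\cdot10^{-14}$. This takes seventeen operations in all and is useful only in a format wider than \textbf{float}.

\section{Algorithm \textit{InvSqrtM5}}
\label{m5}

The second way uses one multiplication and is one operation shorter. It imitates Heron's rule. If $A$ approximates $1/\sqrt x$, then so does $1/(xA)$, and to first order the two relative errors are opposite. Adding the second to the first therefore weakens the corners of $A$. We avoid the division by taking the reciprocal with another magic constant:
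\begin{equation}\label{seed5}
A=E\bigl(0.775-\tfrac12L(x)\bigr),\quad B=E\bigl(0.1792-L(xA)\bigr),\quad y_0=A+B .
\end{equation}

Let $x=2\tilde x$ with $\tilde x\in[1,4]$. Then $A=h_{0.55}(\tilde x)$ and $xA=2r$, where $r=\tilde x\,h_{0.55}(\tilde x)$. By \eqref{ht}, $r$ increases from $1.275$ to $2.55$. From $B=E(-0.8208-L(r))$ we get
\[
B=\begin{cases}
0.7948-r/4&\text{for }r\in[1.275,\,2],\\
0.5448-r/8&\text{for }r\in[2,\,2.3584],\\
0.3974-r/16&\text{for }r\in[2.3584,\,2.55].
\end{cases}
\]
On $[2,4]$ we have $r=\tilde x(9.1-\tilde x)/8$, so the values $r=2$ and $r=2.3584$ are taken at
\[
\xi_1=4.55-\sqrt{4.7025}\approx2.381475,\qquad\xi_2=4.55-\sqrt{1.8353}\approx3.195268 .
\]
Thus $y_0$ consists of five quadratic pieces,
\[
y_0=2^{-j-2}\left(\tilde x^2-p_j\tilde x+q_j\right),\qquad j=1,\ldots,5,
\]
with the intervals and coefficients listed below.

On the $j$th piece the derivative of $g=\sqrt{\tilde x}\,y_0$ has the sign of $5\tilde x^2-3p_j\tilde x+q_j$. This polynomial decreases on $[0,\,0.3p_j]$, which contains the $j$th interval, and changes sign there at
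\[
\tilde x_j=\tfrac1{10}\Bigl(3p_j-\sqrt{9p_j^2-20q_j}\Bigr).
\]
Hence the minimum of $g$ on the piece is taken at an end, and the maximum is at most $M_j=2^{-j-2}\sqrt{\tilde x_j}\,(\tilde x_j^2-p_j\tilde x_j+q_j)$. The last three columns are rounded to five decimals.
\[
\begin{array}{cl|rrccc}
j&\text{interval}&p_j&q_j&\tilde x_j&g\text{ at left end}&M_j\\ \hline
1&[1,\ 1.55]&7.55&20.5584&1.25577&1.75105&1.77257\\
2&[1.55,\ 2]&9.55&34.9168&1.75826&1.75207&1.75834\\
3&[2,\ \xi_1]&13.10&61.8336&2.17553&1.75157&1.75462\\
4&[\xi_1,\ \xi_2]&17.10&107.6672&2.94289&1.75094&1.76921\\
5&[\xi_2,\ 4]&25.10&196.4672&3.35778&1.76624&1.76745
\end{array}
\]
Again $g$ is continuous and $g(4)=g(1)$, so $1.75093<g<1.77258$. We have $\sqrt x\,y_0=\sqrt2\,g$, and the parameters for $k=2$ in \eqref{sets} give $\lambda/\sqrt2=1.7617545\ldots$. Therefore
\begin{equation}\label{eta5}
|\eta|<0.006145<s .
\end{equation}
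Hence $|\Delta|<1.49\cdot10^{-7}$, which is the exact-arithmetic claim of part (b).

The magic constants in \eqref{seed5} are $191.275\,N$ and $254.1792\,N$. Rounding all constants as before, we arrive at the following code.
\begin{tabbing}
0000\=122\=56\=\kill
\>\textit{1.}\>\textbf{float} InvSqrtM5(\textbf{float} x)\{\\
\>\textit{2.}\>\>\textbf{float} y = asfloat(0x5FA33333 - (asint(x)$>>$1));\\
\>\textit{3.}\>\>y = y + asfloat(0x7F16F007 - asint(x*y));\\
\>\textit{4.}\>\>\textbf{float} w = asfloat(0x7F4B11DD - asint((x*y)*y));\\
\>\textit{5.}\>\>\textbf{return} y*(w*w + 0.33446616f);\\
\>\textit{6.}\>\}
\end{tabbing}
Its operation count is that of \textit{InvSqrt2} with two multiplications replaced by integer subtractions.

\section{Round-off errors}
\label{round}

We now consider the two codes as printed, with every floating-point operation rounded to the nearest \textbf{float}. Let $u=2^{-24}$, and let a hat mark a computed quantity. For \textit{InvSqrtM4} we assume $2^{-124}\leqslant x\leqslant2^{127}$, so that the numbers in its line \textit{2} are normal. For \textit{InvSqrtM5} we only assume that $x$ is positive and normal. All other floating-point quantities are within a factor $16$ of $x^{-1/2}$, $1$ or $x^{1/2}$, so nothing overflows or underflows.

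\medskip\noindent\textit{The zeroth approximation.}
A floating-point rounding changes the natural logarithm of a number by less than $u$. Rounding a magic constant, or losing a bit in the shift, changes the argument of $E$ by at most $1/(2N)=u$. We propagate these errors by \eqref{lip}.

In \textit{InvSqrtM4} the error of $\frac12L(v)$ is at most $u$. The logarithm of each term in \eqref{seed4} is then wrong by at most $3u$, and $\ln y_0$ by at most $4u$. In \textit{InvSqrtM5} the errors of the logarithms of $A$, $xA$, $B$ and $y_0$ are at most $2u$, $3u$, $7u$ and $8u$. Two more roundings produce $\hat z$. In both codes, therefore, $\sqrt{\hat z}=\lambda(1+\hat\eta)$ with $|\hat\eta-\eta|<10u<10^{-6}$. By \eqref{eta4} and \eqref{eta5} we still have $|\hat\eta|<s$, and the ranges \eqref{sets} apply to $\hat z$ and $\Delta(\hat\eta)$.

\medskip\noindent\textit{The correction.}
Let $\hat a$ and $\hat b$ be the values of $a$ and $b$ that correspond to the printed constants. By \eqref{Iw}, $\hat w=(\hat a-\hat z)/2^{k+2}$ holds exactly. Write $\hat z=x\hat y_0^2(1+\theta)$, let $\hat w^2+\hat b+\rho$ be the computed value of the last bracket, and let $\theta'$ be the relative error of the last multiplication. Applying \eqref{Delta} at $\hat z$ we obtain
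\begin{equation}\label{total}
\sqrt x\,\hat y_1=(1+\theta)^{-1/2}(1+\theta')\left(1+\Delta(\hat\eta)+\gamma+\sqrt{\hat z}\,\rho\right),
\end{equation}
where
\[
\gamma=\sqrt{\hat z}\,\bigl(\hat w^2-w_*^2+\hat b-b\bigr),\qquad w_*=(a-\hat z)/2^{k+2}.
\]

Put $d_a=2^{23-k}(\hat a-a)$ and $d_b=2^{25}(\hat b-b)$. Then
\[
\gamma=2^{-25}\sqrt{\hat z}\,\bigl((\hat w+w_*)d_a+d_b\bigr).
\]
Comparing the printed constants with \eqref{par}, and using \eqref{sets} for the last column, we find
\[
\begin{array}{c|ccccc}
k&2^{23-k}\hat a&2^{25}\hat b&d_a&d_b&10^7\gamma\\ \hline
1&24923674&14808378&[-0.16,-0.14]&[0.30,\,0.31]&[0,\,0.13]\\
2&21696989&11222822&[-0.16,-0.14]&[-0.105,-0.095]&[-0.142,\,0]
\end{array}
\]

The product $x\hat y_0$ has relative error at most $u$. The next product lies in $[2^k,2^{k+1})$ and has absolute error at most $2^ku$. Hence $|\theta|\leqslant1.570u$ for $k=1$ and $|\theta|\leqslant1.653u$ for $k=2$.

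Since $\hat w^2<\frac18$, the square has absolute error at most $u/16$. The sum $\hat w^2+\hat b$ is less than $1$ for $k=1$ and less than $\frac12$ for $k=2$, so rounding it adds at most $u/2$ and $u/4$, respectively. Hence $\sqrt{\hat z}\,|\rho|\leqslant1.071u$ for $k=1$ and $\sqrt{\hat z}\,|\rho|\leqslant0.784u$ for $k=2$. Finally, $|\theta'|\leqslant u$. Together,
\[
\tfrac12|\theta|+|\theta'|+\sqrt{\hat z}\,|\rho|\leqslant
\begin{cases}2.856u<1.703\cdot10^{-7}&\text{for }k=1,\\ 2.611u<1.557\cdot10^{-7}&\text{for }k=2.\end{cases}
\]

By \eqref{sets} and the ranges of $\gamma$, we have $|\Delta(\hat\eta)+\gamma|\leqslant2.959\cdot10^{-7}$ for $k=1$ and $|\Delta(\hat\eta)+\gamma|\leqslant1.596\cdot10^{-7}$ for $k=2$. The terms of second and higher order in \eqref{total} contribute less than $10^{-12}$. We conclude that
\begin{equation}
|\sqrt x\,\hat y_1-1|<\begin{cases}4.67\cdot10^{-7}&\text{for \textit{InvSqrtM4}},\\ 3.16\cdot10^{-7}&\text{for \textit{InvSqrtM5}}.\end{cases}
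\end{equation}
This completes the proof of the Theorem. For comparison, the single-precision errors measured in \cite{WMC18} exceed $6.5\cdot10^{-7}$ for both \textit{InvSqrt1} and \textit{InvSqrt2}.

\section{Conclusions}

The error $3.17\cdot10^{-7}$ is optimal for one magic constant followed by two modified Newton-Raphson corrections, but it is not optimal for the cost of that code. With the same number of operations and two multiplications fewer, \textit{InvSqrtM5} is in exact arithmetic more than twice as accurate, and almost four times as accurate as \textit{InvSqrt2}. \textit{InvSqrtM4} passes the same limit with four multiplications, the number used by a single Newton-Raphson correction in \cite{WMC18}. Its error is about seventy times smaller than that of the four-multiplication code of \cite{Day}, at the price of one more floating-point addition and three more integer subtractions.

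We do not claim that either code is optimal. Among codes with twelve operations the merit of \textit{InvSqrtM4} is its number of multiplications: a quadratic correction followed by a linear one, built as in \cite{Day}, is more accurate but needs seven. Unlike the codes of \cite{WMC18}, ours cannot be stopped halfway to give a rougher result. We have counted operations and proved error bounds, but we have not run or timed the codes. They are intended for devices on which a multiplication costs more than an addition and reading a floating-point number as an integer is free.

\end{document}
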